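# When Are All Minima of Maximum Volume Clustering Equivalent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft-label *maximum volume clustering* (MVC) minimizes $\gamma h^\top Qh-2\|h\|_1$ over unit vectors and splits $n$ samples by the signs of $h$. The Equivalent Minima Theorem of Niu, Dai, Shang and Sugiyama asserts that all local minima give the same partition if $Q$ has distinct eigenvalues. We show that this is false and prove sharp replacements. For a given $Q$ with a sufficient spectral gap, we enclose the partitions between two explicit subcubes. For a prescribed spectrum with uniformly random eigenvectors, and for graph Laplacians of independent samples, we determine the asymptotic probability that all minima are equivalent, uniformly over all $\gamma>0$ and under explicit regularity conditions. For Laplacians it is $\exp(-\kappa n^{3/2}/\gamma)+o(1)$, where $\kappa$ is an integral over the cluster boundary. We also prove a fast-rate error bound that holds for all minima simultaneously, and show that its complexity term is necessary.

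## 1 Introduction

Most clustering objectives are non-convex, so the clusters found by a local solver may depend on its starting point. It is therefore valuable to know when all local minima of an objective describe the same clusters.

Niu et al. (2011) proposed such a guarantee for *maximum volume clustering* (MVC), a model built on the volume approximation of El-Yaniv et al. (2008). They call the samples *anisotropic* if the matrix $Q$ of pairwise information has distinct eigenvalues. Their *Equivalent Minima Theorem* states that all minima of the soft-label problem then give one partition, whatever the regularization parameter $\gamma$. The journal version (Niu et al., 2013) likewise describes the problem as behaving like a convex one in terms of its clusters.

However, the theorem fails. In the anisotropic example of the original paper, every possible partition comes from a minimum when $\gamma\le1/8$. No condition on the eigenvalues and $\gamma$ alone can repair it for all $Q$.

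In this paper, we determine when the conclusion does hold. For a given $Q$, we give a checkable condition for equivalence and a nearly matching converse. For a spectrum $\lambda_1<\lambda_2\le\dots\le\lambda_n$ with random eigenvectors, we show that the deciding quantity is

$$D=\frac{\sqrt n}{\gamma}\sum_{k\ge2}\frac1{\lambda_k-\lambda_1}.$$

Equivalence fails with probability $O(D)$ for every spectrum, and under an effective rank condition it holds with probability $e^{-\sqrt{2/\pi}D}+o(1)$. For graph Laplacians of independent samples, we prove that the threshold is $\gamma\asymp n^{3/2}$ and count the partitions below it. The same analysis gives a clustering error bound.

Section 2 recalls the problem and Section 3 states the results. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The Soft-Label Problem

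Let $n\ge3$, let $Q$ be a symmetric $n\times n$ matrix, and let $\gamma>0$. Write $|\cdot|$ for the Euclidean norm. Problem (4) of Niu et al. (2011) is

$$\min_{|h|=1}\;F(h)=\gamma h^\top Qh-2\|h\|_1.\tag{1}$$

A *minimum* always means a local minimum. The *Hamming clustering distance* of $y,y'\in\{\pm1\}^n$ is $d_{\mathcal H}(y,y')=\frac12\min(\|y-y'\|_1,\|y+y'\|_1)$. Two minima are *equivalent* if their sign vectors are at distance zero. Let $N$ be the number of equivalence classes. The Equivalent Minima Theorem claims that $N=1$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, let $v$ be a unit eigenvector for $\lambda_1$, and put

$$g=\lambda_2-\lambda_1,\quad \beta=\gamma/\sqrt n,\quad A=\beta(Q-\lambda_1I),\quad a_k=\beta(\lambda_k-\lambda_1),\quad a=a_2.$$

For a sign vector $y$, let $\bar y=y/\sqrt n$, and let $y^i$ be $y$ with coordinate $i$ flipped. We set $\operatorname{sgn}0=1$. For $|u|\le1$ define

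$$q_u(h)=h^\top Ah-2u^\top h,\qquad E(u)=\min_{|h|=1}q_u(h).$$

On the sphere, $F(h)=\gamma\lambda_1+\sqrt n\min_yq_{\bar y}(h)$. A critical point $h$ of $q_u$ has a multiplier $t$ such that, for all unit $h'$,

$$(A+t)h=u,\qquad q_u(h')-q_u(h)=(h'-h)^\top(A+t)(h'-h).\tag{2}$$

At a global minimizer $A+t\succeq0$ (Moré & Sorensen, 1983), so $0\le t\le u^\top h\le1$.

**Lemma 1.** *A unit vector $h$ is a minimum of (1) if and only if it has no zero coordinate and is a minimum of $q_{\bar y}$ on the sphere for $y=\operatorname{sgn}h$.*

*Proof.* If $h_i=0$, the mean of $F$ at the two points $h\cos\theta\pm e_i\sin\theta$ is $F(h)-2|\theta|+O(\theta^2)$, so $h$ is not a minimum. If no coordinate vanishes, then $F=\gamma\lambda_1+\sqrt n\,q_{\bar y}$ near $h$. □

## 3 Equivalence of Minima

This section gives the counterexamples, three stability theorems and the error bound.

### 3.1 Anisotropy Is Not Enough

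For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Proposition 2.** *(a) If $\gamma\|Q-\lambda_1I\|_\infty\le\sqrt n/4$, then $N=2^{n-1}$. (b) If $Q$ is diagonal, then for every $\gamma$ all $2^{n-1}$ partitions come from global minima.*

*Proof.* (a) Fix $y$ and let $h$ minimize $q_{\bar y}$ globally. Since $\|A\|_2\le\|A\|_\infty\le1/4$, the equation $th=\bar y-Ah$ gives $t\ge3/4$ and then $\|h\|_\infty\le2/\sqrt n$. Thus $\|Ah\|_\infty\le1/(2\sqrt n)$, so $\operatorname{sgn}h=y$ and Lemma 1 applies. (b) A global minimizer has no zero coordinate, and $F$ is invariant under all sign changes. □

The original proof uses one Lagrange multiplier for all minima, although it generally depends on the minimum. It also asserts that a quadratic form with distinct eigenvalues takes different values on inequivalent sign vectors, which diagonal matrices disprove.

### 3.2 Structure of the Minima

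**Lemma 3.** *Let $a\ge10$ and $|u|\le1$. Every minimum of $q_u$ on the sphere has $v^\top h\ne0$, and exactly one, denoted $h(u)$, has $v^\top h>0$. Its multiplier satisfies $|t|\le1.02$, and its component $z$ orthogonal to $v$ satisfies $|z|\le1/(a-2)$. The map $u\mapsto h(u)$ is smooth and $(2/a)$-Lipschitz.*

For $a\ge10$, the minima of (1) are therefore exactly $\pm h(\bar y)$ with

$$y\in\mathcal Y=\{y:\ y_ih_i(\bar y)>0\text{ for all }i\}.$$

One of the vectors $h(\bar y)$ already gives a close description of this set.

**Definition 1.** Let $s=\operatorname{sgn}v$. The *field* at sample $i$ is $f_i=-\gamma\sum_{j\ne i}Q_{ij}h_j(\bar s)$. The *tolerance* $\varepsilon$ is given by

$$\rho=\frac4g\max_i\Big(n\sum_{j\ne i}Q_{ij}^2\Big)^{1/2},\qquad k_0=\#\{i:s_if_i<1+\rho\},\qquad\varepsilon=\rho\sqrt{k_0/n}.$$

Put $\mathcal C(\theta)=\{y:y_if_i>-\theta\text{ for all }i\}$ and $U(\theta)=\{i:|f_i|<\theta\}$.

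For $\theta>0$, $\mathcal C(\theta)$ is a subcube: the labels in $U(\theta)$ are free and the others equal $\operatorname{sgn}f_i$. Computing these objects takes one eigendecomposition and one strongly convex minimization.

**Theorem 4 (Subcube Theorem).** *If $\gamma g\ge10\sqrt n$ and $\|v\|_\infty\le0.9$, then*

$$\mathcal C(1-\varepsilon)\subseteq\mathcal Y\subseteq\mathcal C(1+\varepsilon).$$

*In particular, any two minima are at Hamming clustering distance at most $|U(1+\varepsilon)|$. If $\varepsilon<1$, then*

$$\min\{|U(1-\varepsilon)|,\,n-1\}\le\log_2N\le|U(1+\varepsilon)|.$$

Thus all minima are equivalent if $\min_i|f_i|\ge1+\varepsilon$, and they are not if $\min_i|f_i|<1-\varepsilon$. In the setting of Section 3.4, $\varepsilon\to0$ in probability whenever $\gamma/\sqrt n\to\infty$.

### 3.3 Spectral Stability

By Proposition 2(b), a spectral criterion can hold only for most choices of eigenvectors. Let $Q=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^\top$, where $O$ is a uniformly random orthogonal matrix and $g>0$.

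**Definition 2.** The *instability index* and the *effective rank* are

$$D=\sum_{k\ge2}\frac1{a_k},\qquad r=aD=\sum_{k\ge2}\frac{\lambda_2-\lambda_1}{\lambda_k-\lambda_1}.$$

**Theorem 5 (Sharp Equivalent Minima Theorem).**

*(a) There is an absolute constant $C$ such that $\Pr(N>1)\le CD$ for every $n$, every spectrum and every $\gamma$.*

*(b) For every sequence of spectra with $r/\ln n\to\infty$,*

$$\sup_{\gamma>0}\Big|\Pr(N=1)-\exp\big(-\sqrt{2/\pi}\,D\big)\Big|\longrightarrow0.$$

The condition in (b) holds, for instance, if $(\lambda_n-\lambda_1)/g=o(n/\ln n)$. Under it, all minima are equivalent with probability tending to one if and only if $D\to0$. The eigenvalues above $\lambda_1$ need not be distinct.

### 3.4 Finite Sample Stability

Now let $x_1,\dots,x_n$ be independent with law $P$. Assume that $P$ has a continuous positive density $p$ on a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Let $W$ be a symmetric $C^1$ similarity on $\mathbb R^d\times\mathbb R^d$ with values in $[0,1]$ on $\mathcal X^2$, such as the Gaussian similarity. With $L$ the unnormalized Laplacian of the weights $W(x_i,x_j)$, take

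$$Q=(L+\mathbf 1\mathbf 1^\top)/n.$$

The second term penalizes imbalance and makes $v$ the vector used by spectral clustering. The population version of $Q$ is the operator $T=\Delta-S$ on $L^2(P)$, where

$$\Delta(x)=\int W(x,x')\,dP(x'),\qquad(S\phi)(x)=\int(W(x,x')-1)\phi(x')\,dP(x').$$

**Definition 3.** The pair $(P,W)$ is *regular* if:

1. The bottom of the spectrum of $T$ is a simple eigenvalue $\lambda<\min_{\mathcal X}\Delta$, with normalized eigenfunction $\phi$.
2. The function $\psi=S\phi=(\Delta-\lambda)\phi$ has nonzero gradient on $\Gamma=\{x\in\mathcal X:\psi(x)=0\}$, and $\Gamma\cap\partial\mathcal X$ has zero surface measure.

Its *boundary constant* is the surface integral $\kappa=2\int_\Gamma p/|\nabla\psi|$, which is a sum when $d=1$.

The first condition is the usual one for consistency of unnormalized spectral clustering (von Luxburg et al., 2008). Since $T1=1$ and $\lambda<1$, the function $\phi$ is orthogonal to constants and changes sign. Hence $0<\kappa<\infty$.

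**Theorem 6 (Sample Threshold Theorem).** *Let $(P,W)$ be regular, let $\gamma$ depend on $n$, and put $\tau=n^{3/2}/\gamma$.*

*(a) If $\tau\to\tau_0\in[0,\infty)$, then $\log_2N$ converges in distribution to a Poisson variable with mean $\kappa\tau_0$.*

*(b) If $\tau\to\infty$ and $\gamma/\sqrt n\to\infty$, then $\tau^{-1}\log_2N$ and $\tau^{-1}|U(1\pm\varepsilon)|$ converge to $\kappa$ in probability.*

*(c) For each $B$ there is $c_B>0$ such that $\Pr(\log_2N\ge c_Bn)\to1$ whenever $\gamma\le B\sqrt n$.*

*Consequently,*

$$\sup_{\gamma>0}\big|\Pr(N=1)-\exp(-\kappa n^{3/2}/\gamma)\big|\longrightarrow0.$$

So the conclusion of the Equivalent Minima Theorem holds with probability tending to one exactly when $\gamma/n^{3/2}\to\infty$.

### 3.5 Data-Dependent Error Bound

We keep the evaluation model of Niu et al. (2011). Fix $Q$ and a ground truth $y^*$, and reveal $y^*$ on a uniformly random set $\mathcal L$ of $n'$ indices. Let $\hat e(y)$ be the number of disagreements on $\mathcal L$ between $y^*$ and the better of $\pm y$.

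**Theorem 7.** *Assume the hypotheses of Theorem 4, and put $\ell=\ln(2/\delta)$. With probability at least $1-\delta$, the sign vector $y$ of every minimum satisfies*

$$d_{\mathcal H}(y,y^*)\le\frac n{n'}\Big(\hat e(y)+\sqrt{2\ell\,\hat e(y)}+2\ell\Big)+|U(1+\varepsilon)\setminus\mathcal L|.$$

*Conversely, let $\varepsilon<1$, $|U(1-\varepsilon)|\le n/2$ and $y^*=\operatorname{sgn}f$. For every $\mathcal L$, some minimum has $\hat e(y)=0$ and $d_{\mathcal H}(y,y^*)=|U(1-\varepsilon)\setminus\mathcal L|$.*

**Remark 1.** Theorem 8 of Niu et al. (2011), stated for the outputs of their algorithm, has a deviation term of order $n/\sqrt{n'}$ even when $\hat e=0$. In that case our sampling term has order $n/n'$. In the regime of Theorem 6(b), our last term is $(\kappa+o(1))(1-n'/n)n^{3/2}/\gamma$ for $n'\le n/2$, and the converse shows that this constant is optimal.

## 4 Related Works

The closest work is Niu et al. (2011; 2013), from which we take the problem, the notion of equivalence and the evaluation model. Niu et al. (2014) prove stability of a transductive volume method. There the labels in the linear term are given, so competing sign patterns do not arise. Zhang et al. (2019) show that a quartic-quadratic problem on the sphere has $2^n$ minima when its quartic term dominates, which parallels Proposition 2(a).

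Parisi and Potters (1995) and Cherrier et al. (2002) use methods of statistical physics to count metastable states of spin systems with orthogonally invariant couplings. We borrow their use of sign symmetry in first moments. They compute exponential growth rates, whereas Theorem 5 concerns the probability of a single state. Fyodorov and Le Doussal (2014) study the disappearance of critical points for a random quadratic plus a linear function on the sphere.

Our descent lemma is a discrete form of the principle of Ekeland (1974). Comparing sample and population Laplacians through a transport map follows García Trillos and Slepčev (2018). Samples near the cluster boundary also govern local optimality in $k$-means (Lyu et al., 2026). We know of no earlier limit law for the minima of (1).

## 5 Examples

First take the anisotropic example of Niu et al. (2011), the rectangle $\{(0,0),(2,0),(2,1),(0,1)\}$. Its Gaussian kernel matrix has the distinct eigenvalues $(1\pm b)(1\pm b^4)$ for some $b\in(0,1)$, and $\|Q-\lambda_1I\|_\infty\le4$. By Proposition 2, all eight partitions come from minima when $\gamma\le1/8$.

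Next let $\lambda_2=\dots=\lambda_n$ with random eigenvectors, which is far from anisotropic. Here $r=n-1$, and Theorem 5 gives $\Pr(N=1)=\exp(-\sqrt{2/\pi}\,n^{3/2}/(\gamma g))+o(1)$.

Finally let $P$ be uniform on $[-1,1]$ and $W(x,x')=(1+xx')/2$. Then $\Delta=1/2$, $\lambda=1/3$, $\phi(x)=\sqrt3x$ and $\kappa=2\sqrt3$. Equivalence of all minima with limiting probability $0.95$ requires $\gamma\approx67.5\,n^{3/2}$.

## 6 Conclusions

Distinct eigenvalues are neither necessary nor sufficient for the minima of soft-label MVC to be equivalent. We replaced this condition with a checkable criterion, found the asymptotic probability of equivalence for all $\gamma$ in two models, and bounded the error of all minima. We have not treated a hard balance constraint or nearest-neighbor graphs. For spectra with $r=O(\ln n)$ we have the bound of Theorem 5(a) but no limit law.

## 7 Appendix

### 7.1 Proof of Lemma 3

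Let $h=\alpha v+z$ be a minimum, with $z\perp v$, and write $u=u_vv+u^\perp$. By (2), $t\alpha=u_v$ and $(A+t)z=u^\perp$. The second-order condition at the tangent vector $v-\alpha h$ reads $t-2\alpha u_v+\alpha^2u^\top h\ge0$, so $t\ge-3$. Hence $|z|\le1/7$ and $\alpha^2\ge48/49$. This gives $|t|\le1.02$ and $|z|\le1/(a-2)$.

Parametrize the cap $\{\alpha>0,\ |z|\le1/2\}$ by $z$, so that $q_u=z^\top Az-2u^\top z-2u_v\sqrt{1-|z|^2}$. Half its Hessian on $v^\perp$ is

$$H=A+u_v(I/\alpha+zz^\top/\alpha^3),\qquad\|H-A\|_2\le\alpha^{-3}<2.$$

So $q_u$ is strongly convex in $z$. Its values at $|z|=1/2$ exceed its value at $0$ by at least $a/4-1-(2-\sqrt3)>0$. It therefore has exactly one critical point in the cap, an interior minimum.

Differentiating $Az-u^\perp+u_vz/\alpha=0$ and using $dh=dz-v\,z^\top dz/\alpha$ gives

$$\partial h_i/\partial u_j=m_i^\top H^{-1}m_j,\qquad m_i=e_i-v_iv-v_iz/\alpha.\tag{3}$$

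The matrix with columns $m_i$ has norm at most $1/\alpha$. So the Jacobian has norm at most $1/(\alpha^2(a-2))\le2/a$. □

### 7.2 Proof of Theorem 4

Put $f_i(y)=-\gamma\sum_{j\ne i}Q_{ij}h_j(\bar y)$. Row $i$ of (2) is

$$(A_{ii}+t)\sqrt n\,h_i(\bar y)=y_i+f_i(y).\tag{4}$$

We have $A_{ii}\ge a(1-v_i^2)\ge1.9>|t|$. Hence $y\in\mathcal Y$ if and only if $y_if_i(y)>-1$ for all $i$.

If $y$ and $s$ differ in $k$ coordinates, then $|\bar y-\bar s|=2\sqrt{k/n}$. Lemma 3 and the Cauchy–Schwarz inequality give $|f_i(y)-f_i|\le\rho\sqrt{k/n}$. In particular $\mathcal Y\subseteq\mathcal C(1+\rho)$.

Any $y\in\mathcal C(1+\rho)$ differs from $s$ only where $s_if_i<1+\rho$. So $k\le k_0$ and $\|f(y)-f\|_\infty\le\varepsilon$ throughout $\mathcal C(1+\rho)$, which proves both inclusions. The counts follow because a proper subcube contains no pair $\pm y$. □

### 7.3 A Descent Lemma

The next lemma needs no spectral gap. Let $K=(A+I)^{-1}$ and $E_*=\min_yE(\bar y)$.

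**Lemma 8.** *Every $y$ can be turned into the sign vector of a minimum of (1) by at most $3n(E(\bar y)-E_*)/\min_iK_{ii}$ flips.*

*Proof.* Suppose $y$ is not such a sign vector, and let $h$ minimize $q_{\bar y}$ globally. By Lemma 1, $y_ih_i\le0$ for some $i$. Put

$$\zeta=-\frac{y_iKe_i}{8\sqrt n},\qquad h'=\frac{h+\zeta}{|h+\zeta|},\qquad\omega=\frac18\sqrt{K_{ii}/n}\le\frac18.$$

Let $\|x\|_*^2=x^\top(A+t)x$. Since $A+t\preceq K^{-1}$ and $I\preceq K^{-1}$, both $\|\zeta\|_*$ and $|\zeta|$ are at most $\omega$. Also $\|h\|_*^2=\bar y^\top h\le1$. Hence $\|h'-h\|_*\le16\omega/7$ and $y_ih'_i\le-K_{ii}/(9\sqrt n)$. By (2),

$$E(\overline{y^i})\le q_{\bar y}(h')+\frac{4y_ih_i'}{\sqrt n}\le E(\bar y)+\Big(\frac4{49}-\frac49\Big)\frac{K_{ii}}n\le E(\bar y)-\frac{K_{ii}}{3n}.$$

Repeating this step proves the lemma. □

### 7.4 Proof of Theorem 5

Take $v=Oe_1$ and $u=\mathbf 1/\sqrt n$, and let $a_0$ be a sufficiently large absolute constant. Put $Y=\|v\|_1/\sqrt n$ and $\mu=\mathbb EY$. Then $\sqrt{2/\pi}\le\mu\le1$ and $\mu\to\sqrt{2/\pi}$. Since $Y$ is a 1-Lipschitz function on the sphere, $1\le\mathbb Ee^{b(Y-\mu)}\le e^{Cb^2/n}$ for all real $b$ (Ledoux, 2001).

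**Step 1: first moments.** Let $a\ge a_0$ and $w=D/(n-1)\le1/a$. Define margins and counts by

$$b_i(y)=\sqrt n\,y_ih_i(\bar y)/w,\qquad M_\theta=\#\{y:b_i(y)>\theta\text{ for all }i\}.$$

Thus $M_0=|\mathcal Y|\ge N\ge1$. We claim that, with an absolute implied constant,

$$\ln\mathbb EM_\theta=(1-\theta)\mu D+O(D/a)\qquad(|\theta|\le3).\tag{5}$$

By sign symmetry, $\mathbb EM_\theta=2^n\Pr(\sqrt n\,h_i(u)>\theta w\text{ for all }i)$. Write the uniform unit vector $O^\top u$ as $(\tanh X,\nu/\cosh X)$. Then $X$ has density proportional to $\cosh^{1-n}$, and $\nu=(\nu_2,\dots,\nu_n)$ is an independent uniform unit vector. Put $Z=\sum_k\nu_k^2/a_k$, so that $Z\le1/a$ and $\mathbb EZ=w$.

For $h=h(u)=\alpha v+z$, we have $0\le1-\alpha\le|z|^2=O(Z/(a\cosh^2X))$. Therefore

$$u^\top h=\alpha\tanh X+\sum_{k\ge2}\frac{\nu_k^2}{(a_k+t)\cosh^2X}=\tanh X+\frac{Z(1+O(1/a))}{\cosh^2X}.$$

So $u^\top h=\tanh X'$ with $X'=X+Z+O(Z/a)$. By invariance under orthogonal maps fixing $u$, we can write $h=u\tanh X'+\xi/\cosh X'$, where $\xi$ is uniform on the unit sphere orthogonal to $u$ and independent of $(X,\nu)$.

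Let $\Xi=\operatorname{arsinh}(\sqrt n\max_i(-\xi_i))$. The event of interest is

$$\operatorname{arsinh}(\sinh X'-\theta w\cosh X')>\Xi.$$

Its left side equals $X'-\theta w+O(w^2)$, because $\sinh x-b\cosh x=\sqrt{1-b^2}\sinh(x-\operatorname{artanh}b)$. The event thus lies between the two events $\{X+b>\Xi\}$ with $b=Z-\theta w\pm C(Z+w)/a$.

The vector $u\tanh X+\xi/\cosh X$ is uniform on the sphere, and it is positive exactly when $X>\Xi$. So $\Pr(X>\Xi)=2^{-n}$, and given this event $\tanh X$ has the law of $Y$. For any constant $b$, translating the density of $X$ gives

$$2^n\Pr(X+b>\Xi)=\mathbb E\Big[\Big(\frac{\cosh X}{\cosh(X-b)}\Big)^{n-1}\,\Big|\,X>\Xi\Big]=e^{(n-1)(\mu b+O(b^2))}.$$

Here we used $|\ln\cosh x-\ln\cosh(x-b)-b\tanh x|\le b^2/2$ and the moment bound for $Y$. Conditioning on $\nu$, we find that $\mathbb EM_\theta$ lies between the two values

$$\mathbb E\exp\big((n-1)[\mu(Z-\theta w)\pm C'(Z+w)/a]\big).$$

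For independent standard normals $\zeta_k$, the conditional mean of $\sum_k\zeta_k^2/a_k$ given $\zeta/|\zeta|=\nu$ is $(n-1)Z$. Two uses of Jensen's inequality give, for $0\le c\le2$,

$$e^{cD}\le\mathbb Ee^{c(n-1)Z}\le\prod_{k\ge2}(1-2c/a_k)^{-1/2}=e^{cD+O(D/a)}.$$

This proves (5).

If $D\le1/a_0$, then $a\ge a_0$ and $\Pr(N>1)\le\mathbb EM_0-1=O(D)$. For larger $D$, part (a) is trivial. So (a) is proved.

**Step 2: a typical event.** For (b), take any sequence $\gamma_n$ and pass to subsequences as needed. For $c_k\ge0$, Laurent and Massart (2000) show that

$$\Pr\Big(\Big|\sum c_k(\zeta_k^2-1)\Big|>2|c|\sqrt x+2\|c\|_\infty x\Big)\le2e^{-x}.$$

Let $B=O\operatorname{diag}(c)O^\top$ satisfy $\operatorname{tr}B/(\|B\|_2\ln n)\to\infty$. Represent uniform unit vectors as normalized Gaussians, take $x=3\ln n$, and apply a union bound to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. With probability tending to one, uniformly in $i,j$,

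$$B_{ij}=\frac{\operatorname{tr}B}n(\delta_{ij}+o(1)),\qquad\|v\|_\infty^2\le\frac{C\ln n}n,\qquad Y\ge0.79.\tag{6}$$

The last two bounds follow from concentration on the sphere. This event is invariant under sign changes of the rows of $O$.

**Step 3: the case $a\ge a_0$.** Apply (6) to the pseudoinverse $G=A^+$, for which $\operatorname{tr}G=D$ and $\operatorname{tr}G/\|G\|_2=r$. For large $n$ we get $v_i^2\le aw$. In (3), we then have

$$H^{-1}=G^{1/2}(I+O(1/a))G^{1/2},\qquad|G^{1/2}(m_i-e_i)|=O(\sqrt w/a).$$

So the Jacobian of $h(\cdot)$ has entries $w(\delta_{ij}+O(\epsilon_n))$ on the whole unit ball, where $\epsilon_n=1/a+o(1)$. Integrating along an edge of the cube gives, for every $y$,

$$b_i(y^i)=2-b_i(y)+O(\epsilon_n),\qquad b_j(y^i)=b_j(y)+O(\epsilon_n)\quad(j\ne i).\tag{7}$$

The function $x\mapsto q_x(h(x))$ has gradient $-2h(x)$. So flipping $y_i$ changes $q_{\bar y}(h(\bar y))$ by $(4w/n)(b_i(y)-1+O(\epsilon_n))$. A sign vector $y$ minimizing this quantity therefore has all margins at least $1-O(\epsilon_n)$, and lies in $\mathcal Y$.

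If $N=1$, then no neighbor $y^i$ of this $y$ lies in $\mathcal Y$. By (7), this forces $b_i(y)\ge2-O(\epsilon_n)$ for all $i$. Hence

$$\Pr(N=1)\le\mathbb EM_{2-C\epsilon_n}+o(1)=e^{-\mu D(1+O(\epsilon_n))}+o(1).$$

This settles the case $D\to\infty$. If $D$ is bounded, then $a=r/D\to\infty$ and $\epsilon_n\to0$, so we have the required upper bound.

For the lower bound with $D$ bounded, fix $\eta\in(0,1/2)$. We have shown $\Pr(M_{1-\eta}\ge1)\to1$. By (5),

$$\mathbb E[M_{1-\eta};M_{1-\eta}\ge2]\le2\big(\mathbb EM_{1-\eta}-\Pr(M_{1-\eta}\ge1)\big)=O(\eta)+o(1).$$

Since $M_{2+\eta}\le M_{1-\eta}$, it follows that

$$\Pr(M_{2+\eta}=M_{1-\eta}=1)\ge\mathbb EM_{2+\eta}-O(\eta)-o(1)\ge e^{-\mu D}-O(\eta)-o(1).$$

Also $\mathbb EM_{-1}$ is bounded, so $\Pr(M_{-1}\ge2^k)\le\eta$ for some fixed $k$.

Suppose that (6) holds, $M_{2+\eta}=M_{1-\eta}=1$ and $M_{-1}<2^k$. Let $y\in\mathcal Y$. Fewer than $k$ margins of $y$ are below $1$. Otherwise, by (7), flipping subsets of $k$ such coordinates would give $2^k$ vectors counted by $M_{-1}$.

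Flip all coordinates with margin below $1$. By (7), the result is counted by $M_{1-\eta}$, so all its margins exceed $2+\eta$. But a flipped coordinate has margin at most $2+o(1)$. Thus nothing was flipped, and $y$ is the unique vector counted by $M_{1-\eta}$. So $N=1$, and letting $\eta\to0$ completes this case.

**Step 4: the case $a<a_0$.** Now $D\to\infty$, and we must show $\Pr(N=1)\to0$. We have $\|K\|_2=1$ and $\operatorname{tr}K\ge r/(1+a_0)$. Redefine $w=\operatorname{tr}K/n$ and apply (6) to $K$, so that $w/2\le K_{ii}\le2w$.

Let $\Omega$ be the set of $O$ for which (6) holds and every minimum has sign vector $\pm\mathbf 1$. Let $\Omega'$ be the set for which $\pm\mathbf 1$ are the only minimizers of $E(\bar y)$. By sign symmetry,

$$\Pr(N=1)=2^{n-1}\Pr(\Omega)+o(1),\qquad\Pr(\Omega')\le2^{1-n}.$$

It suffices to prove $\Pr(\Omega)=o(\Pr(\Omega'))$. We do so by expanding $\Omega$ inside $\Omega'$ with small rotations.

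Let $O\in\Omega$. By Lemma 8, $E(u)=E_*\le-2Y\le-1.58$. Let $h$ minimize $q_u$, with multiplier $t$. We have $E(u)=-t-u^\top h$, and completing the square gives $E(u)\ge-1-u^\top Ku$. Hence

$$t\ge0.58,\qquad u^\top Ku\ge0.58.\tag{8}$$

Let $y$ have $k$ negative entries, $1\le k\le n/2$. Put $\delta=\bar y-u$ and $|x|_K^2=x^\top Kx$. Lemma 8 and the triangle inequality give

$$E(\bar y)-E(u)\ge kw/(6n),\qquad|\delta|_K\le3k\sqrt{w/n}.$$

Let $\sigma=c\sqrt{w/n}$ with $c=10^{-3}$, and let $R$ be orthogonal with $\|R-I\|_2\le\sigma$. Let $h'$ minimize $q_{R\bar y}$. By (2) and (8),

$$\tfrac12(h'-h)^\top K^{-1}(h'-h)\le q_u(h')-q_u(h)\le2(R\bar y-u)^\top(h'-h).$$

So $|h'-h|\le4(|\delta|_K+\sigma)$. We also have $E(R\bar y)\ge E(\bar y)-2h'^\top(R-I)\bar y$ and $E(Ru)\le E(u)-2h^\top(R-I)u$. Subtracting gives

$$E(R\bar y)-E(Ru)\ge\frac{kw}{6n}-2|(R-I)\delta|-\frac{32ckw}n.$$

Replacing $O$ by $R^\top O$ replaces $E(\cdot)$ by $E(R\,\cdot)$, and $E$ is even. Therefore $R^\top O\in\Omega'$ provided that

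$$|(R-I)\delta|\le12ckw/n\quad\text{for all such }y.\tag{9}$$

*Suppose $w>1/2$.* Then (9) is automatic, since $|\delta|=2\sqrt{k/n}$. So $\Omega'$ contains the $\sigma$-neighborhood of $\Omega$ in the Hilbert–Schmidt metric. Each component of the orthogonal group has Ricci curvature $(n-2)/4$ in this metric (Meckes, 2019). By Bakry and Ledoux (1996), a subset of a component with normalized measure $\Phi(x)$ has a $\sigma$-neighborhood of measure at least $\Phi(x+\sigma\sqrt{n-2}/2)$, where $\Phi$ is the normal distribution function. Here $\Phi(x)\le2^{2-n}$ and the shift is bounded below. So the ratio of the two measures tends to infinity, as required.

*Suppose $w\le1/2$.* Let $R$ be the plane rotation taking $u$ to $(I-\sigma K)u/|(I-\sigma K)u|$. Put $\pi=Ku-(u^\top Ku)u$. Then $|\pi|\le1/2$, and the angle of $R$ is at most $2\sigma|\pi|\le\sigma$. Since $|u^\top\delta|=2k/n$ and $nw\ge1$,

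$$|(R-I)\delta|\le\sigma|u^\top\delta|+2\sigma|\pi^\top\delta|\le\sigma(6k/n+2|\delta|_K)\le12ckw/n.$$

So $O\mapsto R^\top O$ maps $\Omega$ into $\Omega'$.

This map sends $x=O^\top u$ to $Jx/|Jx|$, where $J=I-\sigma O^\top KO$ is a fixed diagonal matrix. On each fiber $\{O:O^\top u=x\}$ it is right multiplication by an orthogonal matrix depending only on $x$, so it preserves the uniform measures on fibers. It is thus a bijection whose Jacobian equals that of the sphere map, namely $\det J/|Jx|^n$. By (8), on $\Omega$ and for large $n$,

$$\ln\frac{\det J}{|Jx|^n}\ge n\sigma(u^\top Ku-w-2\sigma)\ge\frac{n\sigma}{20}=\frac c{20}\sqrt{\operatorname{tr}K}\longrightarrow\infty.$$

Again $\Pr(\Omega)=o(\Pr(\Omega'))$. □

### 7.5 Proof of Theorem 6

Let $\mathcal W_n$ be the 1-Wasserstein distance between $P$ and the empirical measure. Then $\mathcal W_n\to0$ in probability. Steps 1, 2 and 4 hold along every deterministic sequence of samples with $\mathcal W_n\to0$. Their estimates are therefore uniform over samples with $\mathcal W_n$ below any given null sequence. Constants may depend on $(P,W)$.

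**Step 1: convergence and influence of a sample.** Fix $\eta>0$ and a nonempty index set $I$. Let $V_\eta$ be the $\eta$-neighborhood of $\{x_i:i\in I\}$. A Lipschitz test function gives $|I|/n\le P(V_{\eta/2})+2\mathcal W_n/\eta$. Unless $V_\eta$ covers $\mathcal X$, the set $V_\eta\setminus V_{\eta/2}$ contains a ball of radius $\eta/5$ centered in $\mathcal X$, whose mass is bounded below. So for large $n$, $P(V_\eta)\ge|I|/n$ for every $I$.

Under this condition, the measurable marriage theorem (Bollobás & Varopoulos, 1975) gives disjoint cells of mass $1/n$, the $i$-th within distance $\eta$ of $x_i$. Let $\eta\to0$ slowly, and identify $h\in\mathbb R^n$ isometrically with the function equal to $\sqrt n\,h_i$ on cell $i$.

Define $T_n$ like $T$, using the cellwise constant similarity $W(x_i,x_j)$. Then $\|T_n-T\|\to0$. The operator $T_n$ acts as $Q$ on cellwise constant functions. On their orthogonal complement it multiplies by the empirical degree, which tends uniformly to $\Delta$. Since $S$ is compact, $\lambda$ is isolated in the spectrum of $T$. Hence $\lambda_1\to\lambda$, the quantities $g$ and $Q_{ii}-\lambda_1$ are bounded below by a positive constant, and $v\to\phi$ in $L^2(P)$ after a choice of sign.

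Define $(S_nh)(x)=n^{-1/2}\sum_j(W(x,x_j)-1)h_j$. If $h\to\varphi$ in $L^2(P)$, then $S_nh\to S\varphi$ in $C^1$ on a neighborhood of $\mathcal X$. In particular $\psi_n:=S_nv\to\psi$. The eigenvalue equation reads

$$\Big(\frac1n\sum_jW(x_i,x_j)-\lambda_1\Big)\sqrt n\,v_i=\psi_n(x_i).$$

So $\|v\|_\infty=O(n^{-1/2})$ and $s_i\psi_n(x_i)=|\psi_n(x_i)|$.

Now move one sample at unit speed within $\mathcal X$. Then $\sum_{ij}|\dot Q_{ij}|=O(1)$, so $\|\dot Qv\|_1=O(n^{-1/2})$. If $\zeta=(Q-\lambda_1)^+b$ with $\|b\|_\infty\le1$, then $|\zeta|\le\sqrt n/g$ and

$$(Q_{ii}-\lambda_1)\zeta_i=b_i-(v^\top b)v_i-\sum_{j\ne i}Q_{ij}\zeta_j=O(1).$$

Thus $(Q-\lambda_1)^+$ is bounded on $\ell_\infty$, and by symmetry on $\ell_1$. From $\dot v=-(Q-\lambda_1)^+\dot Qv$ we obtain $\|\dot v\|_1=O(n^{-1/2})$, and hence

$$\sup_{\mathcal X}|\dot\psi_n|=O(1/n).\tag{10}$$

**Step 2: the field when $\beta\to\infty$.** Theorem 4 now applies, and $\rho=O(1)$. Write $h(\bar s)=\alpha v+z$. Since $P(\phi=0)=0$, we have $\bar s\to\operatorname{sgn}\phi$ in $L^2(P)$. Therefore $\beta(1-\alpha)\to0$ and

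$$\beta z=(Q-\lambda_1+t/\beta)^{-1}\bar s^\perp\to(T-\lambda)^+\operatorname{sgn}\phi,$$

where the inverse is taken on $v^\perp$.

Let $\chi=S(T-\lambda)^+\operatorname{sgn}\phi$, a fixed $C^1$ function, and put $\Psi_n=\psi_n+\chi/\beta$. By (4), the omitted diagonal term gives $f_i=\beta(S_nh(\bar s))(x_i)+O((1+|f_i|)/n)$. Hence, uniformly in $i$,

$$f_i=(1+o(1))\,\beta\Psi_n(x_i)+o(1).\tag{11}$$

So $s_if_i<1+\rho$ forces $|\psi_n(x_i)|=O(1/\beta)$, and hence $|\psi(x_i)|=o(1)$. Only $o(n)$ samples satisfy this, so $k_0=o(n)$ and $\varepsilon\to0$.

Let $m(\theta)=\#\{i:\beta|\Psi_n(x_i)|<\theta\}$. For fixed $\eta\in(0,1)$ and large $n$, Theorem 4 gives

$$m(1-\eta)\le|U(1-\varepsilon)|\le\log_2N\le|U(1+\varepsilon)|\le m(1+\eta).\tag{12}$$

**Step 3: counting.** Choose $\delta_n\to0$ with $n\delta_n\to\infty$ and $\Pr(\mathcal W_n\le\delta_n/2)\to1$. Let $\mathcal G=\{\mathcal W_n\le\delta_n\}$ and fix $j\ge1$. Changing $x_1,\dots,x_j$ changes $\mathcal W_n$ by $O(1/n)$. So with probability tending to one over the remaining samples, every choice of $x_1,\dots,x_j$ lies in $\mathcal G$. If even one choice lies in $\mathcal G$, all choices have $\mathcal W_n\le2\delta_n$.

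Assume first that $\tau=n/\beta$ is bounded below. Cut $\mathcal X$ into finitely many convex pieces of diameter at most $\ell$, whose boundaries meet $\Gamma$ in sets of surface measure zero. If $\zeta_n\to\psi$ in $C^1$ near $\mathcal X$, the coarea formula gives, for each piece $V$ and each $\theta>0$,

$$\beta\,P\big(x\in V:\beta|\zeta_n(x)|<\theta\big)\longrightarrow2\theta\int_{\Gamma\cap V}\frac p{|\nabla\psi|}.$$

Condition on $x_{j+1},\dots,x_n$ and on the pieces containing $x_1,\dots,x_j$. By (10), $\beta\Psi_n$ then varies by only $O(\ell/\tau)=O(\ell)$. At the cost of changing $\theta$ by $O(\ell)$, we may thus replace $\Psi_n$ by a function that does not depend on the positions within the pieces. Multiply the $j$ resulting probabilities, sum over the pieces, and let $n\to\infty$ and then $\ell\to0$. This gives

$$\beta^j\Pr\big(\mathcal G,\ \beta|\Psi_n(x_i)|<\theta\text{ for }i\le j\big)\longrightarrow(\theta\kappa)^j.$$

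So the $j$-th factorial moment of $m(\theta)1_{\mathcal G}$ is $(1+o(1))(\theta\kappa\tau)^j$. If $\tau\to\tau_0>0$, the method of moments gives a Poisson limit with mean $\theta\kappa\tau_0$. If $\tau\to\infty$, Chebyshev's inequality gives $m(\theta)/\tau\to\theta\kappa$ in probability. Letting $\eta\to0$ in (12) proves (b), and (a) for $\tau_0>0$.

If $\tau\to0$, then by (11), $|f_i|<2$ forces $n|\psi_n(x_i)|=o(1)$. Repeat the computation for $j=1$ with $n\psi_n$ in place of $\beta\Psi_n$. On $\mathcal G$, the expected number of samples with $n|\psi_n(x_i)|<\theta$ tends to $\theta\kappa$. As $\theta$ is arbitrary, $\Pr(N=1)\to1$.

**Step 4: bounded $\beta$.** The matrix $Q$ is positive semidefinite, with nonnegative entries and row sums $1$. So $\|Q-\lambda_1I\|_\infty\le1$, and Proposition 2 covers $\beta\le1/4$. Let $1/4\le\beta\le B$, and allow constants to depend on $B$.

We first find a global minimizer with nonconstant signs. The vector $u=\mathbf 1/\sqrt n$ is a top eigenvector of $A$, so $E(u)\ge a_nc^2-2c$ for some $c\in[-1,1]$. For any $y$, there is a unit vector $c\bar y+c'v$ with $c'\,\bar y^\top v\ge0$. Testing $q_{\bar y}$ on it shows $E(\bar y)\le a_nc^2-2c\le E(u)$. So $E_*$ is attained by a nonconstant $y$. The corresponding $h$ minimizes $F$ globally and has sign vector $y$.

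In this step let $f_i=-\gamma\sum_{j\ne i}Q_{ij}h_j$ for this $h$. Changing the signs of $h$ on a set $I$ preserves both norms and changes $h^\top Ah$ by

$$\frac4{\sqrt n}\sum_{i\in I}h_if_i+4\sum_{i,j\in I,\ i\ne j}A_{ij}h_ih_j.\tag{13}$$

Taking singletons shows $y_if_i\ge0$. Also $f_i=\beta(S_nh)(x_i)+o(1)$, and $\beta S_nh$ has a bounded Lipschitz constant. Since $y$ takes both signs and $\mathcal X$ is convex, $\beta S_nh$ is $o(1)$ at some point of $\mathcal X$.

For fixed $\eta\in(0,1)$, samples near that point therefore supply a set $J$ with $c_\eta n\le|J|\le\eta n$ on which $|f_i|\le\eta$. Row $i$ of (2), with $t\ge0$, gives $|h_i|=O(n^{-1/2})$ on $J$. For every $I\subseteq J$, expression (13) is thus $O(\eta|J|/n)$.

We have $K_{ii}\ge1/(1+B)$. By Lemma 8, each of the $2^{|J|}$ vectors obtained from $y$ by flipping a subset of $J$ is within $O(\eta|J|)$ flips of the sign vector of a minimum. Choose $\eta$ so that this is at most $|J|/10$. One partition accounts for at most $2\sum_{k\le|J|/10}\binom{|J|}k\le2^{1+|J|/2}$ of these vectors. So $N\ge2^{|J|/2-1}$, which proves (c).

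Every sequence $\gamma_n$ has a subsequence covered by (a), (b) or (c), which gives the uniform statement. □

### 7.6 Proof of Theorem 7

Let $U=U(1+\varepsilon)$. For $\varsigma=\pm1$, let $B_\varsigma=\{i\notin U:\varsigma\operatorname{sgn}f_i\ne y_i^*\}$. These two sets do not depend on $\mathcal L$. Put $Z_\varsigma=|B_\varsigma\cap\mathcal L|$, with mean $\mu_\varsigma=n'|B_\varsigma|/n$.

Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963). So with probability at least $1-\delta$, both signs satisfy $Z_\varsigma\ge\mu_\varsigma-\sqrt{2\ell\mu_\varsigma}$. This implies

$$\mu_\varsigma\le Z_\varsigma+\sqrt{2\ell Z_\varsigma}+2\ell.$$

Take the sign vector $y$ of any minimum, with the global sign that attains $\hat e(y)$. By Theorem 4, it equals $\varsigma\operatorname{sgn}f$ outside $U$ for some $\varsigma$. It therefore makes $|B_\varsigma|$ errors outside $U$, exactly $\hat e(y)-Z_\varsigma\ge0$ errors in $U\cap\mathcal L$, and at most $|U\setminus\mathcal L|$ further errors. Adding these proves the bound.

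For the converse, flip $\operatorname{sgn}f$ on $U(1-\varepsilon)\setminus\mathcal L$. The result lies in $\mathcal C(1-\varepsilon)\subseteq\mathcal Y$, agrees with $y^*$ on $\mathcal L$, and has the stated distance from $y^*$. □
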